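# On Opacity Verification for Partially Ordered Systems against Colluding Intruders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Opacity requires that observing a system never gives away its secret. Against one intruder, its verification is known to remain PSPACE-complete for partially ordered automata, whose only cycles are self-loops. We ask what this restriction achieves against a coalition of intruders who observe different sets of events and pool the observed sequences without a common clock. For unrestricted automata, this problem is in general undecidable. For partially ordered automata, we determine the complexity of current-state opacity for every fixed coalition. It is complete for NL, PSPACE, coNEXPTIME, or EXPSPACE, according to a simple criterion on the graph of jointly observed events. The lower bounds hold for deterministic automata with one unobservable event. If strongly connected components with two states are allowed, the problem is undecidable for every coalition for which it is undecidable in general.

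## 1. Introduction

A system is opaque if each of its secret behaviors has a non-secret alibi that produces the same observation. For finite automata and one intruder, verification of current-state opacity is PSPACE-complete (Cassez et al., 2012). Balun and Masopust (2019) looked for structural restrictions that make it easier. They proposed partially ordered automata as the simplest deadlock-free models, and showed that the problem stays PSPACE-complete for them, already with two observable events. Against one intruder who sees at least two events, partial order thus does not lower the complexity.

A system may, however, be watched from several places. Suppose that each intruder records the events of its own alphabet, and that the intruders then put their records together. They learn the order of two events if one of them observes both. An alibi must now deceive all of them at once. Opacity against coordinated intruders was studied by Paoli and Lin (2012) and by Wu and Lafortune (2013), whose coordinator combines state estimates; see also Ritsuka et al. (2025). Pooling the observations themselves is the setting of the joint observability of Tripakis (2004), and we speak of *joint opacity*.

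In this paper, we ask what partial order achieves against such a coalition, and how the answer depends on who observes what.

The pooled observation is a Mazurkiewicz trace, so joint opacity is an inclusion problem for rational trace languages. Aalbersberg and Hoogeboom (1989) showed that this problem is decidable if and only if the independence of events is transitive. It is undecidable already if one intruder observes $\{a,b\}$ and another observes $\{c\}$.

In contrast, the languages of partially ordered automata are effectively closed under partial commutation (Bouajjani et al., 2007; see also Guaiana et al., 2004, and Cécé et al., 2008). Decidability for these automata follows from this closure. To our knowledge, the complexity has been studied only in the two extreme cases. If no events commute, the problem is PSPACE-complete for two or more events (Krötzsch et al., 2017). If all events of a fixed alphabet commute, it is solvable in polynomial time (Hoffmann, 2020).

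We settle all cases. Join two events by an edge if some intruder observes both. The *rank* $\rho$ of the coalition is the largest size of a connected set of events that is disjoint from, and not adjacent to, some edge. For every fixed coalition, the complexity of joint current-state opacity is as follows.

| Coalition | Example | Partially ordered automata | Arbitrary automata (known) |
|---|---|---|---|
| no edge | $\{a\},\{b\}$ | NL-complete | decidable |
| an edge, $\rho=0$ | $\{a,b\},\{b,c\}$ | PSPACE-complete | decidable |
| $\rho=1$ | $\{a,b\},\{b,c\},\{c,d\}$ | PSPACE-complete | undecidable |
| $\rho=2$ | $\{a,b,e\},\{c,d,e\}$ | coNEXPTIME-complete | undecidable |
| $\rho\ge3$ | $\{a,b,e\},\{c,d\}$ | EXPSPACE-complete | undecidable |

The first row sharpens Hoffmann's bound (Theorem 11), and the NL and PSPACE lower bounds are inherited from the case of one intruder. The main work lies in the PSPACE algorithm for rank one (Theorem 12), an exponential bound on the shortest revealing observation for rank two (Theorem 16), and the lower bounds for rank two and above (Theorem 18).

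We further show that self-loops are the limit. For every coalition of positive rank, the problem is undecidable for automata whose strongly connected components have at most two states (Theorem 19). Joint language-based weak opacity of partially ordered automata is NL-complete for rank at most one and NP-complete otherwise (Theorem 7). A classification of a similar kind, with different boundaries, was given for knapsack in graph groups by Lohrey and Zetzsche (2016).

## 2. Preliminaries

A *nondeterministic finite automaton* (NFA) is a tuple $\mathcal A=(Q,\Sigma,\delta,I,F)$ with initial states $I$ and marked states $F$. Its marked language is $\{w\in\Sigma^*\mid\delta(I,w)\cap F\ne\emptyset\}$. It is *partially ordered* (a poNFA) if reachability is a partial order on $Q$. A poDFA is a poNFA with one initial state and at most one transition for each state and event. A *discrete-event system* (DES) $G=(Q,\Sigma,\delta,I)$ is an NFA whose marked states are left unspecified. The set of events occurring in a string $w$ is denoted by $\mathrm{alph}(w)$.

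A *coalition* is a tuple $(\Sigma_1,\dots,\Sigma_r)$ of subsets of $\Sigma$ with a nonempty union $\Sigma_o$. Events outside $\Sigma_o$ are *unobservable*. Let $P_i$ and $P$ be the projections that erase the events outside $\Sigma_i$ and $\Sigma_o$, respectively. We write $u\approx v$ if $P_i(u)=P_i(v)$ for all $i$. This relation is a cancellative congruence. For $L\subseteq\Sigma_o^*$, put
$$[L]=\{w\in\Sigma_o^*\mid w\approx v\text{ for some }v\in L\}.$$

The *observation graph* has the vertex set $\Sigma_o$, and two distinct events are *adjacent* if some $\Sigma_i$ contains both. Two events are *dependent* if they are equal or adjacent, and *independent* otherwise. Two sets or strings $y,z$ are independent, written $y\perp z$, if every event of one is independent of every event of the other. A string is *commutative* if its alphabet contains no edge.

We use two standard facts about traces; see Diekert and Rozenberg (1995). The first is that the following are equivalent for $u,v\in\Sigma_o^*$:

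- $u\approx v$;
- $v$ arises from $u$ by repeatedly swapping consecutive independent events;
- each event occurs equally often in $u$ and $v$, and any two occurrences of dependent events have the same order in both.

Here and below, the $i$th occurrence of an event in $u$ is identified with its $i$th occurrence in $v$. If $w\approx xyz$, we call $x$ a *$\approx$-prefix*, $y$ a *$\approx$-factor*, and $z$ a *$\approx$-suffix* of $w$. A $\approx$-suffix that contains an occurrence also contains all later dependent occurrences.

The second fact is Levi's lemma.

**Lemma 1.** *Let $xs\approx v_1v_2$ be strings over $\Sigma_o$. Let $y$ be the subsequence of $x$ formed by its occurrences that lie in $v_2$, and let $z$ be the subsequence of $s$ formed by its occurrences that lie in $v_1$. Then $y\perp z$, and there are $x_0,s_0$ such that*
$$x\approx x_0y,\qquad s\approx zs_0,\qquad v_1\approx x_0z,\qquad v_2\approx ys_0 .$$

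We call $y$ and $z$ the *lags* between the cuts $(x,s)$ and $(v_1,v_2)$.

Unless stated otherwise, the coalition is fixed, $k=|\Sigma_o|$, and $n$ bounds the number of states of the input automata. We use without comment that NL is closed under complement and that nondeterminism does not enlarge PSPACE or EXPSPACE.

## 3. Joint Opacity

**Definition 2** (Joint current-state opacity). Let $G=(Q,\Sigma,\delta,I)$ be a DES with secret states $Q_S$ and non-secret states $Q_{NS}$. It is *jointly current-state opaque* if for every $w$ with $\delta(I,w)\cap Q_S\neq\emptyset$, there is $w'\approx w$ with $\delta(I,w')\cap Q_{NS}\ne\emptyset$.

The next definition is the counterpart of the weak opacity of Lin (2011).

**Definition 3** (Joint language-based weak opacity). A DES with a secret language $L_S$ and a non-secret language $L_{NS}$ is *jointly weakly opaque* if $u\approx v$ for some $u\in L_S$ and $v\in L_{NS}$.

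For $r=1$, these are the usual notions. For an example with $r=2$, take the coalition $(\{a\},\{b\})$ and the secret string $ab$. The non-secret strings $a$ and $b$ hide it from each intruder separately, but not from the coalition. The non-secret string $ba$ hides it from the coalition, but not from one intruder observing both events.

**Definition 4** (Rank). The *rank* $\rho$ of a coalition is the largest size of a connected set of events that is independent of some edge of the observation graph. If there is no such set, then $\rho=0$.

Thus $\rho=0$ means that independence, together with equality, is transitive. Moreover, $\rho\le1$ means that no two edges are independent, and $\rho\le 2$ means that no connected triple is independent of an edge.

Unobservable events can be removed from a poNFA. Introduce a transition $(p,a,q)$ whenever some string $w$ with $P(w)=a$ leads from $p$ to $q$, and close $I$ under unobservable transitions. The result is a poNFA over $\Sigma_o$ with the same states that marks the projected language. Its transitions and initial states can be recognized in NL. *In all upper bounds, we therefore assume that $\Sigma=\Sigma_o$.*

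Consider a path $p_0\xrightarrow{a_1}p_1\cdots\xrightarrow{a_m}p_m$ of distinct states from an initial to a marked state, so that $m<n$. Let $A_j$ be the set of events labeling self-loops in $p_j$. The marked language of a poNFA is the union, over all such paths, of the *monomials*
$$M=A_0^*a_1A_1^*\cdots a_mA_m^*.$$
A *schedule* of a string $w$ for $M$ labels the occurrences of $w$ by numbers from $\{0,\dots,2m\}$ so that:

- **(S1)** the label $2j$ is given only to events of $A_j$, and the label $2j-1$ is given to exactly one occurrence, which is an occurrence of $a_j$;
- **(S2)** if an occurrence precedes a dependent occurrence, then its label is not larger.

**Lemma 5.** *A string belongs to $[M]$ if and only if it has a schedule for $M$.*

*Proof.* If $w\approx v\in M$, label each occurrence by the index of the factor of $M$ that matches it in $v$. Conversely, sort the occurrences of $w$ by their labels, keeping the order of those with equal labels. The result is in $M$ by (S1), and it is equivalent to $w$ by (S2). ∎

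Deleting an occurrence with an even label, or repeating it in place, gives a schedule again.

## 4. Language-based Weak Opacity

We begin with a construction that also serves for current-state opacity. A string is *reduced* if it has no $\approx$-factor $a^{n+1}$. It is *small* if it is commutative and contains each event at most $n$ times. A commutative $\approx$-factor of a reduced string is small. We identify equivalent small strings, so that they become vectors in $\{0,\dots,n\}^k$.

The idea is that, for rank at most one, two equivalent strings can be read side by side so that both lags remain commutative.

**Lemma 6.** *Let $\rho\le1$, and let $L$ be marked by an $n$-state NFA over $\Sigma_o$. There is an NFA $\mathcal B$ with $\varepsilon$-transitions and at most $n(n+1)^{2k}$ states that marks only strings of $[L]$ and marks all reduced strings of $[L]$.*

*Proof.* The states of $\mathcal B$ are the triples $(q,y,z)$, where $q\in Q$ and $y,z$ are small strings with $y\perp z$. The state $(q,\varepsilon,\varepsilon)$ is initial if $q\in I$, and marked if $q\in F$. The following transitions are present whenever both of their ends are states:

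- under an event $a$, from $(q,y,z)$ to $(q,ya,z)$, and from $(q,y,az)$ to $(q,y,z)$;
- under $\varepsilon$, for each transition $(p,a,q)$ of the given NFA, from $(p,y,z)$ to $(q,y,za)$, and from $(p,ay,z)$ to $(q,y,z)$.

Suppose that $\mathcal B$ reaches $(q,y,z)$ after reading $u$ and simulating a path labeled by $v$. By induction, $u\approx x_0y$ and $v\approx x_0z$ for some $x_0$. Indeed, a transition that removes $a$ from one lag appends it to $x_0$, which is correct because $a$ is independent of the other lag. Hence $\mathcal B$ marks only strings of $[L]$.

Now let $u\approx v\in L$ with $u$ reduced. We move a cut $(x,s)$ of $u$ and a cut $(v_1,v_2)$ of $v$ from left to right, one occurrence at a time, keeping the lags $y,z$ commutative. By Lemma 1, the lags are then small and independent, so the moves form a computation of $\mathcal B$. It remains to show that a move is possible until both cuts reach the end.

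If $s=\varepsilon$, then advancing in $v$ only shortens $y$. The case $v_2=\varepsilon$ is symmetric. Otherwise, let $\alpha$ and $\beta$ be the first occurrences of $s$ and $v_2$, respectively. We can advance in $u$ if $\alpha$ lies in $z$ or $y\alpha$ is commutative. We can advance in $v$ if $\beta$ lies in $y$ or $z\beta$ is commutative. Suppose that neither is possible.

If $\alpha$ and $\beta$ are the same occurrence, then it follows $y$ in $u$ and precedes $y$ in $v$. Hence $\alpha\perp y$ and $y\alpha$ is commutative, a contradiction. If they differ, then advancing both cuts gives the lags $y\alpha$ and $z\beta$. These are independent and each contains an edge, contradicting $\rho\le1$. ∎

**Theorem 7.** *For a fixed coalition, deciding joint weak opacity for languages given by poNFAs is NL-complete if $\rho\le1$, and NP-complete if $\rho\ge2$.*

*Proof.* Let $w$ be a shortest string of $[L_S]\cap[L_{NS}]$, and take a schedule of $w$ for a monomial of each language. An occurrence with an even label in both schedules could be deleted. Hence $|w|\le2(n-1)$, which gives membership in NP.

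If $\rho\le1$, construct $\mathcal B$ for $L_{NS}$ with $2n$ in place of $n$. All strings of length at most $2n$ are then reduced. Thus the system is jointly weakly opaque if and only if $\mathcal B$ marks a string of $L_S$. This is a reachability question for states of logarithmic size. NL-hardness holds already for acyclic automata with one observable event (Balun and Masopust, 2019).

If $\rho\ge2$, take independent edges $\{a,b\}$ and $\{c,d\}$. We reduce the bounded Post correspondence problem, which is NP-complete (Garey and Johnson, 1979). Given pairs $(u_i,v_i)$ of strings over $\{a,b\}$ and a bound $K$ in unary, it asks for a solution with at least one and at most $K$ pairs. Let $v_i'$ be $v_i$ with $a,b$ renamed to $c,d$. Let $L_S$ consist of the products of one to $K$ strings of the form $u_iv_i'$, and let $L_{NS}=\{ac,bd\}^{\le K\max_i|u_i|}$. Both languages have acyclic NFAs of polynomial size, and their closures meet exactly if there is a solution. ∎

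## 5. Opacity Verification

We now turn to joint current-state opacity. Let $L_S$ and $L_{NS}$ be the languages marked in $G$ by $Q_S$ and $Q_{NS}$, respectively, after the removal of unobservable events. A *witness* is a string of $[L_S]\setminus[L_{NS}]$, that is, an observation that reveals the secret. Three lemmas are common to all coalitions.

**Lemma 8.** *A partially ordered DES is jointly current-state opaque if and only if it has no witness. Every shortest witness is reduced.*

*Proof.* The first claim restates Definition 2. A schedule has fewer than $n$ odd labels, so one of any $n$ occurrences has an even label and can be deleted or repeated. Thus $xa^{n+1}s\in[L]$ if and only if $xa^ns\in[L]$, for both $L=L_S$ and $L=L_{NS}$. ∎

For the lower bounds, we use a variant of the determinization of Balun and Masopust (2019).

**Lemma 9.** *From a poNFA marking $L\subseteq B^*$, where $\emptyset\ne B\subseteq\Sigma_o$, one can construct in logarithmic space a poDFA that is jointly current-state opaque if and only if $[L]=B^*$. It has one unobservable event, and each of its states is either secret or non-secret.*

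*Proof.* Fix $a\in B$. Add a state with self-loops under all events of $B$. Add a new sole initial state $q_0$ with $a$-transitions to this state and to all former initial states.

Let $e$ be an unobservable event. For every state $p$, let $(p,b_1,q_1),\dots,(p,b_j,q_j)$ be its transitions that are not self-loops. Replace them by a chain of new states $p\xrightarrow{e}p^1\xrightarrow{e}\cdots\xrightarrow{e}p^j$ and the transitions $(p^i,b_i,q_i)$. The result is a poDFA.

Declare the marked states, $q_0$, and the states of the chain of $q_0$ non-secret, and all other states secret. The projected secret language is $aB^*$, and the projected non-secret language is $\{\varepsilon\}\cup aL$. The claim follows by cancelling $a$. ∎

The next lemma is a quantitative form of the closure theorem of Bouajjani et al. (2007).

**Lemma 10.** *If $L$ is marked by an $n$-state poNFA, then an NFA for $[L]$ can be constructed in time $2^{\mathrm{poly}(n,k)}$. Hence joint current-state opacity of poNFAs is in EXPSPACE, even if the coalition is part of the input.*

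*Proof.* The NFA guesses a monomial and then a schedule of its input. To check (S1) and (S2), it stores the monomial, the set of odd labels used so far, and the last label given to each event. This takes polynomially many bits. Inclusion between two such NFAs is decidable in exponential space. ∎

### 5.1 Restriction on the coalition – rank at most one

We recall that universality of poNFAs is NL-complete over a unary alphabet and PSPACE-complete over a binary alphabet (Krötzsch et al., 2017).

**Theorem 11.** *For a fixed coalition whose observation graph has no edge, deciding joint current-state opacity of poNFAs is NL-complete. Hardness holds for poDFAs with one unobservable event.*

*Proof.* All strings are commutative, so a shortest witness is small by Lemma 8. We guess it as a vector in $\{0,\dots,n\}^k$. Membership of this vector in $[L_S]$ or $[L_{NS}]$ is checked in NL by guessing a path and counting its events. Hence non-membership is in NL as well. Hardness follows from Lemma 9 with $|B|=1$. ∎

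For rank one, the problem is undecidable for arbitrary automata. For partially ordered automata, it is no harder than against one intruder.

**Theorem 12.** *For a fixed coalition with at least one edge and $\rho\le1$, deciding joint current-state opacity of poNFAs is PSPACE-complete. Hardness holds for poDFAs with one unobservable event.*

*Proof.* Let $\mathcal B$ be the automaton of Lemma 6 for $L_{NS}$. By Lemmas 6 and 8, there is a witness if and only if some reduced string of $L_S$ is not marked by $\mathcal B$.

We guess such a string event by event and keep the sets of states reached in $G$ and in $\mathcal B$. For each event $a$, we also count its occurrences since the last occurrence of an event adjacent to $a$. The string is reduced if and only if no counter ever exceeds $n$. All of this takes polynomial space.

For hardness, apply Lemma 9 to an edge $B$. On $B^*$, the relation $\approx$ is equality. ∎

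### 5.2 Restriction on the coalition – rank two

For rank two, both lags may have to be long alternations of events, and the previous argument fails. We show instead that a shortest witness has at most exponential length. We cut it into pieces in which the events interact only in pairs, and we bound first the length and then the number of the pieces.

**Lemma 13.** *Let $a,b$ be adjacent events. For every $w\in\{a,b\}^*$, there is $w'\in\{a,b\}^*$ of length $2^{O(n^2)}$ such that*
$$xws\in[L]\iff xw's\in[L]$$
*for all $x,s\in\Sigma_o^*$ and every language $L$ marked by an $n$-state poNFA.*

*Proof.* Let $N=2n$. A *pattern* is a possibly empty product of at most $N$ factors, each of which is $a$, $b$, $a^*$, $b^*$, or $\{a,b\}^*$. There are at most $6^N$ patterns. Write $w\sim w'$ if $w$ and $w'$ belong to the same patterns. This is a congruence on $\{a,b\}^*$, because the consecutive factors of a pattern that match a substring form a pattern again.

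We first show that $w\sim w'$ implies the stated equivalence. Take a schedule of $xws$. All occurrences in $w$ are dependent, so their labels do not decrease. Hence $w=w_0w_1\cdots w_{2m}$, where $w_j$ carries the label $j$. Form a pattern by keeping $w_j$ for odd $j$ and replacing it by $\mathrm{alph}(w_j)^*$ for even $j$. It contains $w$, and therefore $w'$. Label $w'$ according to this pattern. Every pair of an event and a label used in $w'$ is also used in $w$, so we obtain a schedule of $xw's$. The converse is symmetric.

Now let $w'$ be shortest in its $\sim$-class. Its distinct prefixes then lie in distinct classes. We have $a^{N+1}\sim a^{N+2}$, since either string can match a pattern only by using a starred factor, and likewise for $b$. Hence every run of equal events in $w'$ has length at most $N+1$. Call a pattern *local* if it has no factor $\{a,b\}^*$. A substring of $w'$ that belongs to a local pattern has at most $N$ runs, and so its length is at most $\ell=N(N+1)$.

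Let $\Pi_i$ be the set of patterns that end with $\{a,b\}^*$ and contain the prefix of $w'$ of length $i$. Then $\Pi_0\subseteq\Pi_1\subseteq\cdots$, with at most $6^N$ strict inclusions. For $i>\ell$, the prefix of length $i$ belongs to no local pattern. Every other pattern has the form $\pi\pi'$, where $\pi$ ends with $\{a,b\}^*$ and $\pi'$ is local. Consequently, the class of this prefix is determined by its last $\ell$ events and the sets $\Pi_{i-\ell},\dots,\Pi_i$.

An interval of indices on which $\Pi_i$ is constant therefore has at most $2^\ell+\ell+1$ elements. This gives $|w'|\le(6^N+1)(2^\ell+\ell+1)$. ∎

A set of events is *thin* if every connected component of the subgraph it induces has at most two vertices. A string is thin if its alphabet is thin. A cut $(x,s)$ is *good* if there are no $\approx$-suffix $y$ of $x$ and $\approx$-prefix $z$ of $s$ that are independent and both non-commutative. The next lemma is the only place where we use that the rank is at most two.

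**Lemma 14.** *Let $\rho\le2$. For all $x,s\in\Sigma_o^*$ with $s\ne\varepsilon$, there is a nonempty thin string $t$ such that $s\approx ts'$ and the cut $(xt,s')$ is good.*

*Proof.* Let $s=es_1$, where $e$ is an event. If $(xe,s_1)$ is good, take $t=e$. Otherwise, there are independent strings $y,z$ such that $xe\approx x_0y$, the string $z$ is a $\approx$-prefix of $s_1$, and $y$ and $z$ contain edges $\{a,b\}$ and $\{c,d\}$, respectively.

Let $B$ consist of $a$, $b$, and all events independent of $\{a,b\}$. Since $\rho\le2$, the set $B$ is thin. We claim:

$(*)$ *Every event $g\notin B$ is adjacent to an end of every edge contained in $B$.*

For the edge $\{a,b\}$, this holds by the definition of $B$, so the triple $\{a,b,g\}$ is connected. Any other edge in $B$ is independent of $\{a,b\}$. If it were also independent of $g$, the rank would be at least three. This proves $(*)$.

The string $z$ is over $B$, because $z\perp\{a,b\}$. The string $y$ is over $B$ by $(*)$, because $y\perp\{c,d\}$. Since $xe\approx x_0y$, the event $e$ occurs in $y$ or is independent of $y$. In either case, $e\in B$.

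Choose a longest $t'\in B^*$ such that $s\approx ezt's'$ for some $s'$, and put $t=ezt'$. Then $t$ is thin, $xt\approx x_0yzt'$, and no nonempty $\approx$-prefix of $s'$ begins with an event of $B$.

Suppose that $(xt,s')$ is not good, as shown by strings $y'$ and $z'$. Assume first that $y'$ contains an occurrence of some $g\notin B$. This occurrence lies in $x_0$. By $(*)$, the event $g$ is adjacent to one of $a,b$, which occurs later in $y$, and to one of $c,d$, which occurs later in $z$. Being a $\approx$-suffix, $y'$ contains both of these later occurrences. So $y'$ contains a connected triple that is independent of an edge in $z'$, contradicting $\rho\le2$.

Hence $y'$ is over $B$ and contains an edge of $B$. The first event of $z'$ is not in $B$, so by $(*)$ it is adjacent to an end of this edge. This contradicts $y'\perp z'$. ∎

Only polynomially many bits of information cross a good cut. For a string $x$, let $R(x)$ be the set of triples $(q,y,z)$ such that $y,z$ are small and independent, and
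$$x\approx x_0y\quad\text{and}\quad q\in\delta(I,v_1)\quad\text{for some }x_0\text{ and some }v_1\approx x_0z .$$

**Lemma 15.** *Let $(x,s)$ be a good cut with $x$ and $s$ reduced, and let $L$ be the language marked in $G$ by a set $F\subseteq Q$. Then $xs\in[L]$ if and only if there are $(q,y,z)\in R(x)$, $s_0$, and $v_2$ such that $s\approx zs_0$, $v_2\approx ys_0$, and $\delta(q,v_2)\cap F\ne\emptyset$.*

*Proof.* If the condition holds, then $v_1v_2\in L$ and $v_1v_2\approx x_0zys_0\approx x_0yzs_0\approx xs$.

Conversely, let $xs\approx v\in L$. Among the cuts $(v_1,v_2)$ of $v$ for which the lag $y$ of Lemma 1 is commutative, choose the one with the shortest $v_1$. Such a cut exists, since $v_1=v$ gives $y=\varepsilon$.

If $v_1=\varepsilon$, then $z=\varepsilon$. Otherwise, moving the cut one step to the left makes $y$ non-commutative. The occurrence passed over therefore belongs to $x$, and the move leaves $z$ unchanged. Since $(x,s)$ is good, $z$ is commutative.

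In both cases, $y$ and $z$ are small, because $x$ and $s$ are reduced. Take for $q$ the state reached after $v_1$ on a path that marks $v$, and apply Lemma 1. ∎

**Theorem 16.** *Fix a coalition with $\rho\le2$. If an $n$-state poNFA is not jointly current-state opaque, then it has a witness of length $2^{\mathrm{poly}(n)}$. Consequently, joint current-state opacity of poNFAs is in coNEXPTIME.*

*Proof.* Let $w$ be a shortest witness. By Lemma 8, it is reduced, and so are all its $\approx$-factors. Repeated use of Lemma 14 gives $w\approx t_1\cdots t_p$, where the $t_i$ are nonempty and thin and all cuts $(t_1\cdots t_i,\ t_{i+1}\cdots t_p)$ are good.

Each $t_i$ is equivalent to the product of its projections to the at most $k$ components of its alphabet. A projection to one event has length at most $n$. A projection to an edge has length $2^{O(n^2)}$ by Lemma 13 and the minimality of $w$.

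To bound $p$, define the *profile* of a string $x$ as the pair formed by $R(x)$ and the set of alphabets of the $\approx$-suffixes of $x$. There are at most $2^{n(n+1)^{2k}+2^k}$ profiles. Suppose that $x=t_1\cdots t_i$ and $x'=t_1\cdots t_j$ have the same profile for some $1\le i<j\le p$, and let $s=t_{j+1}\cdots t_p$.

The cut $(x',s)$ is good. Goodness depends on the first string only through the alphabets of its $\approx$-suffixes, so $(x,s)$ is good as well. Apply Lemma 15 to both cuts, with $F=Q_S$ and with $F=Q_{NS}$. Since $R(x)=R(x')$, the shorter string $xs$ is also a witness, a contradiction. Hence $p$ is at most the number of profiles.

A witness of exponential length can be guessed, and then checked in exponential time on the automata of Lemma 10. ∎

### 5.3 Lower bounds – rank two and beyond

Our reductions mark all strings except the codes of solutions, in the manner of Meyer and Stockmeyer (1972). The difficulty is that a poNFA cannot store an address in order to find the same place in the next row of a tiling. We let a second, independent part of the observation list all pairs of matching addresses. The automaton then compares two addresses by spelling them out in both parts at once.

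A *tiling instance* consists of a finite set $T$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq T\times T$, a tile $\tau_{in}$, a set $T_f\subseteq T$, and a number $m\ge1$ in unary. A *tiling* is an array of tiles with $2^m$ columns and $p\ge1$ rows. Its horizontal and vertical neighbors are related by $\mathit{Hor}$ and $\mathit{Ver}$, respectively. Its first row begins with $\tau_{in}$, and its last row ends with a tile of $T_f$.

Existence of a tiling with $p=2^m$ (the *square case*) is NEXPTIME-complete. Existence of a tiling with arbitrary $p$ (the *corridor case*) is EXPSPACE-complete. See van Emde Boas (1997).

Put $(\ell,\sigma)=(2m,2^m)$ in the square case, and $(\ell,\sigma)=(m,0)$ in the corridor case. Let $\langle j\rangle\in\{0,1\}^\ell$ be the binary notation of $j$, least significant bit first, and let $\Gamma=\{0,1,\diamond\}\cup T$. A *block* is a string
$$\langle0\rangle\tau_0\,\langle1\rangle\tau_1\cdots\langle2^\ell-1\rangle\tau_{2^\ell-1}$$
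with $\tau_j\in T$ and $(\tau_j,\tau_{j+1})\in\mathit{Hor}$ whenever $2^m$ does not divide $j+1$. A block thus lists the whole square, or one row of the corridor. The *dictionary* is the string
$$D=\prod_{j=0}^{2^\ell-1-\sigma}\langle j\rangle\langle j+\sigma\rangle\diamond .$$
We call the strings $\langle j\rangle\tau_j$ and $\langle j\rangle\langle j+\sigma\rangle\diamond$ *entries*.

Enumerate $\Gamma$ as $\gamma_1,\dots,\gamma_g$, and define morphisms by
$$h(\gamma_i)=a^ib^{g+1-i},\qquad h'(\gamma_i)=c^id^{g+1-i}.$$
All code words have the same length, and $ba$ occurs in $h(w)$ exactly at the borders between them. Hence every occurrence of a code word in $h(w)$ is *aligned*, that is, it is the image of a symbol of $w$. The same holds for $h'$.

Call a language *simple* if a poNFA marking it can be constructed from the tiling instance in polynomial time. Unions and concatenations of polynomially many simple languages are simple.

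**Lemma 17.** *The languages $\{a,b\}^*\setminus\{h(w)\mid w\text{ is a block}\}$ and $\{c,d\}^*\setminus\{h'(D)\}$ are simple.*

*Proof.* By alignment, a string is outside $h(\Gamma^+)$ if and only if it does not begin with a code word, or it contains a code word followed by a nonempty remainder that does not begin with a code word. These strings form a simple language.

A string of $\Gamma^+$ fails to be a block if and only if one of the following holds:

- it does not begin with $\langle0\rangle\tau$ for any $\tau\in T$;
- it contains a substring $\langle j\rangle\tau$ with $j<2^\ell-1$ that is not followed by an admissible next entry;
- it contains a substring $\langle2^\ell-1\rangle\tau$ followed by a further symbol.

Each condition concerns at most $2\ell+2$ consecutive symbols, possibly at an end of the string. It therefore defines a union of languages of the forms $X$, $X\Gamma^*$, $\Gamma^*X$, and $\Gamma^*X\Gamma^*$, where $X\subseteq\Gamma^+$ is marked by an acyclic NFA of polynomial size. The only test that needs comment is $j'\ne j+1$. For this test, the automaton guesses a bit position, computes that bit of $j+1$ while reading $\langle j\rangle$, and compares it with the same bit of $\langle j'\rangle$.

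Replace $X$ by $h(X)$ and $\Gamma^*$ by $\{a,b\}^*$. By alignment, the resulting language contains $h(w)$, for $w\in\Gamma^+$, exactly if $w$ is not a block. Its union with the complement of $h(\Gamma^+)$ is the first language of the lemma.

The dictionary is treated in the same way. Its first entry is $\langle0\rangle\langle\sigma\rangle\diamond$, each next entry increments both numbers, and it ends when the second number is $2^\ell-1$. ∎

**Theorem 18.** *For a fixed coalition, deciding joint current-state opacity of poNFAs is coNEXPTIME-complete if $\rho=2$, and EXPSPACE-complete if $\rho\ge3$. In both cases, hardness holds for poDFAs with one unobservable event.*

*Proof.* Membership is given by Theorem 16 and Lemma 10. For hardness, we construct a simple language $L\subseteq B^*$ such that $[L]\neq B^*$ if and only if there is a tiling, and then apply Lemma 9. Here $B=B_1\cup B_2$, where $B_2=\{c,d\}$ is an edge independent of $B_1$.

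*If $\rho=2$*, we use the square case and let $B_1=\{a,b\}$ be an edge. Let $K$ consist of the strings $h(w)$, where $w$ is a block whose first tile is $\tau_{in}$ and whose last tile is in $T_f$. Put $Y=\{a,b\}^*$.

*If $\rho\ge3$*, we use the corridor case and let $B_1=\{a,b,\#\}$ be a connected triple, named so that $b$ is adjacent to both $a$ and $\#$. Let $K$ consist of the strings
$$\#\,b\,h(w_1)\,\#\,b\,h(w_2)\cdots\#\,b\,h(w_p)\,\#\qquad(p\ge1),$$
where the $w_i$ are blocks, the first tile of $w_1$ is $\tau_{in}$, and the last tile of $w_p$ is in $T_f$. Put $Y=\{a,b\}^*\#\{a,b\}^*$.

In both cases, $B_1^*\setminus K$ is simple by Lemma 17. For the corridor, this language consists of the strings that do not begin with $\#b\,h(\langle0\rangle\tau_{in})$, those that do not end with $h(\tau)\#$ for any $\tau\in T_f$, and those containing $\#x\#$, where $x\in\{a,b\}^*$ is not $b\,h(w)$ for a block $w$.

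Any two consecutive events in a string of $K$ are dependent; in particular, $\#$ stands only next to $b$. Hence a string of $K$ is equivalent only to itself, and the same is true of $h'(D)$.

Let $Z=\{h(0)h'(0),\ h(1)h'(1)\}$, and define the simple languages
$$E=\bigcup_{(\tau,\tau')\notin\mathit{Ver}}B_1^*B_2^*\;Z^\ell\,h(\tau)\;Y\;Z^\ell\,h(\tau')\,h'(\diamond)\;B_1^*B_2^*,$$
$$L=(B_1^*\setminus K)\,B_2^*\ \cup\ B_1^*\,(B_2^*\setminus\{h'(D)\})\ \cup\ E .$$

Every string over $B$ is equivalent to $u_1u_2$, where $u_i$ is its projection to $B_i$. By the previous observation, $u_1u_2\notin[L]$ if and only if $u_1\in K$, $u_2=h'(D)$, and no string of $E$ has the projections $u_1$ and $u_2$.

Let $u_1\in K$ and $u_2=h'(D)$. A string of $E$ with these projections exists if and only if there are $j,j'<2^\ell$ and $(\tau,\tau')\notin\mathit{Ver}$ such that
$$u_1\in B_1^*\,h(\langle j\rangle\tau)\,Y\,h(\langle j'\rangle\tau')\,B_1^*\qquad\text{and}\qquad u_2\in B_2^*\,h'(\langle j\rangle\langle j'\rangle\diamond)\,B_2^* .$$

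By alignment, the second condition says that $j'=j+\sigma$. The first then says that $\langle j\rangle\tau$ and $\langle j+\sigma\rangle\tau'$ are entries of the single block in the square case, or of two consecutive blocks in the corridor case. In either case, the two conditions together describe exactly a pair of vertical neighbors that violates $\mathit{Ver}$. Thus $u_1u_2\notin[L]$ if and only if $u_1$ encodes a tiling and $u_2=h'(D)$. ∎

### 5.4 Relaxing the structure – cycles of length two

It is natural to ask whether decidability survives when slightly longer cycles are allowed. It does not. The proof compares lengths on a unary component, an idea that goes back to Ibarra (1978). We arrange it so that cycles of length two suffice.

**Theorem 19.** *For every fixed coalition with $\rho\ge1$, joint current-state opacity is undecidable for NFAs whose strongly connected components have at most two states.*

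*Proof.* Let $c$ be independent of an edge $\{a,b\}$. We reduce the halting problem for deterministic two-counter machines started with zero counters (Minsky, 1967). Let the instructions be $1,\dots,f$, where $1$ is initial and $f$ halts. Every other instruction increments a counter, decrements a counter (blocking on zero), or branches on a zero test. Encode a configuration $(q,x_1,x_2)$ by
$$a^qb^q\;a^{x_1+f+1}b^{x_1+f+1}\;a^{x_2+f+1}b^{x_2+f+1}.$$

A string over $\{a,b\}$ is the concatenation of the codes of a halting computation if and only if it satisfies three conditions.

1. It is a sequence of segments $a^qb^qa^{i_1}b^{j_1}a^{i_2}b^{j_2}$ with $1\le q\le f$ and the other exponents greater than $f$. The first segment is the initial code, and exactly the last has $q=f$. Each next instruction is the one prescribed by $q$ and by the tests $i_1=f+1$ and $i_2=f+1$.
2. In each segment, $i_1=j_1$ and $i_2=j_2$.
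3. For $\nu=1,2$, the exponent $j_\nu$ of each next segment equals the exponent $i_\nu$ of the current one plus the change that instruction $q$ makes to counter $\nu$.

A *product* is a concatenation of factors $a$, $b$, $a^*$, $b^*$, and $\{a,b\}^*$. A *test* is a language
$$\{xa^iyb^jz\mid x\in X,\ y\in Y,\ z\in Z,\ i\ne j\},$$
where $X,Y,Z$ are products.

Segments are recognized locally, by their two runs of length at most $f$. A violation of Condition 1 is therefore visible in a bounded number of consecutive runs, possibly at an end of the string, whose lengths are compared only with constants. The strings violating it thus form a finite union of products.

Given Condition 1, a violation of Condition 2 or 3 compares a run of $a$ with a run of $b$ located a bounded number of runs later. It is expressed by finitely many tests whose products delimit the two runs. A change of $-1$ or $+1$ is handled by moving one $a$ into $X$ or one $b$ into $Z$, respectively. Altogether, the strings that do not encode a halting computation form a computable finite union of products and tests.

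Let $\varphi$ be the morphism with $\varphi(a)=ac$ and $\varphi(b)=b$. Let $L$ be the union of the following languages:

- $\{ac,b\}^*cc^*$ and $\{ac,b\}^*a\{a,b\}^*$;
- $Xc^*$, for each product $X$ of the above union;
- $\varphi(X)\,a^*\,\varphi(Y)\,(bc)^*(cc^*\cup bb^*)\,\varphi(Z)$, for each of its tests.

Every string over $\{a,b,c\}$ is equivalent to a unique $wc^N$ with $w\in\{a,b\}^*$. Write $|w|_a$ for the number of occurrences of $a$ in $w$. The first item covers exactly the strings with $N\ne|w|_a$.

For a factorization $w=xa^iyb^jz$, the third item covers the values $N=|w|_a-i+j'$ with $j'\ge0$ and $j'\ne j$. These include $|w|_a$ if and only if $i\neq j$. Hence $wc^N\notin[L]$ if and only if $N=|w|_a$ and $w$ encodes a halting computation.

The stars in $L$ are not nested, and each of them is realized by a strongly connected component with at most two states. Take such an NFA for $L$, and let its marked states be non-secret. Add an isolated initial secret state with self-loops under $a,b,c$. The system is jointly current-state opaque if and only if the machine does not halt. ∎

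## 6. Consequences

For two intruders, the classification depends only on the numbers of events that each of them observes alone.

**Corollary 20.** *Fix a coalition $(\Sigma_1,\Sigma_2)$ in which some intruder observes at least two events. Let $p=|\Sigma_1\setminus\Sigma_2|$ and $q=|\Sigma_2\setminus\Sigma_1|$, where $p\ge q$. Joint current-state opacity of poNFAs is PSPACE-complete if $q\le1$, coNEXPTIME-complete if $p=q=2$, and EXPSPACE-complete otherwise.*

*Proof.* A common event is adjacent to all other events. Hence an edge and a connected set independent of it lie in the two different private parts. This gives $\rho\le1$ if $q\le1$, and $\rho=p$ if $q\ge2$. ∎

As another example, place $r\ge4$ intruders on a ring, each observing two events and sharing one with each neighbor. The observation graph is a cycle and the rank is $r-4$. The problem is therefore PSPACE-complete for four or five intruders, coNEXPTIME-complete for six, and EXPSPACE-complete for seven or more.

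Our proofs concern the inclusion $[L_S]\subseteq[L_{NS}]$. The same classification thus holds for joint language-based opacity when both languages are given by poNFAs. The upper bounds also apply to joint initial-state opacity, which is this inclusion for the languages generated from the secret and the non-secret initial states. We do not claim matching lower bounds for that notion.

Finally, the dependence on the rank is caused by the self-loops. In an acyclic system, a witness has length less than $n$. For a fixed coalition, a $\approx$-prefix of a string $w$ is determined by its $k$ event counts. Membership of $w$ in $[L]$ is therefore decided in polynomial time by a search over pairs of a state and a $\approx$-prefix. Together with the lower bound of Balun and Masopust (2019) for two observable events, this shows that joint current-state opacity of acyclic NFAs is coNP-complete for every fixed coalition with at least one edge.
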